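\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{example}{Example}

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{{\mathbb R}}
\def\mer{$\hfill\circ$}

\title{Sharp perturbation bounds for the (integral-)ISS of switched and time-varying impulsive systems with a global state weak linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Families of time-varying or switched impulsive systems are considered whose maps consist of a linear part and a perturbation bounded by $N(t)|x|+\omega(|x|)\eta(|u|)$, with one nondecreasing function $\omega$ for flows and another for jumps. Mancilla-Aguilar and Haimovich established integral input-to-state stability (iISS) and ISS under small inputs for a stable linear part, affine $\omega$ and small $N$. It is proved here, for any linear part and impulse times, that all families obeying the bounds are iISS if and only if those with linear perturbations of size $N$ are uniformly asymptotically stable and the flow function satisfies $\int^\infty dr/\omega(r)=\infty$. Growth at jumps is irrelevant. When decay also counts impulses, two further results hold. (a) Given the same linear stability, growth $O(r)$ yields ISS under small inputs, growth $o(r)$ yields ISS, and a series test yields iISS gains subject to a doubling condition. These conditions are necessary for regular linear parts and unbounded $\eta$. (b) For a linear part with overshoot $K$ and rate $\lambda$, the known bound $\lambda e^{-\lambda}/K$ on $N$ is raised to $(1-e^{-\lambda})/K$, which is optimal in dimension at least two.
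\end{abstract}

\section{Introduction}

The state of an impulsive system obeys a differential equation except at prescribed instants, where it is reset \cite{SP}. Since inputs act on both mechanisms, input-to-state stability (ISS) and integral ISS (iISS) \cite{S89,S98} have to measure them along flows and at jumps \cite{HLT}. Decay can be expressed in terms of elapsed time alone (weak stability) or of elapsed time plus number of impulses (strong stability) \cite{MH20}. For switched systems, the estimates are usually needed uniformly over a set of switching signals, and a Lyapunov function may then be hard to obtain.

An alternative is to infer stability from a linear part. A time-invariant bilinear system with a Hurwitz linear part is iISS \cite{S98} and ISS under small inputs \cite{CAI}. Mancilla-Aguilar and Haimovich \cite[Theorem~3.1]{MH21} extended these facts to families of impulsive systems with arbitrary impulse times. They assume that the linear part is strongly exponentially stable, with overshoot $K$ and rate $\lambda$, and that the remainder is bounded by
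\[
N(t)|x|+(M|x|+c)\,\eta(|u|).
\]
Up to an integrable and summable excess, $N(t)$ must lie below a constant $\bar N<\lambda e^{-\lambda}/K$.

Bilinear or affine bounds also underlie the infinite-dimensional iISS results in \cite{MI,MRH}; see \cite{Heni} for Lyapunov constructions in the time-varying case. Superlinear terms are admitted in \cite{Bi}, where the conclusion is local iISS. Coefficients $N$ that are small only on average are treated in \cite{Liu} for systems without state jumps.

Two classical facts suggest that affine growth is not the true limit. In continuous time, boundedness under integrable inputs is tied to integral conditions of Osgood type \cite{Bihari,PL}. For continuous, time-invariant, discrete-time systems, zero-input global asymptotic stability already implies iISS \cite{Angeli}. Neither fact covers time-varying families in which flows and jumps alternate without restriction.

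The contribution of this paper is a version of \cite[Theorem~3.1]{MH21} with necessary and sufficient hypotheses. The factor $M|x|+c$ is replaced by arbitrary continuous nondecreasing functions, $\omega_c$ for flows and $\omega_d$ for jumps. Necessity always refers to the class of all families obeying the given bounds, not to an individual system. For every linear part, iISS in either sense is shown to be equivalent to a linear robustness condition on $N$ together with the Osgood condition on $\omega_c$. Under the strong form of the linear condition, the integral gains (subject to a doubling condition), ISS under small inputs and ISS are also characterized; the necessity of these three criteria is proved for regular linear parts and unbounded $\eta$. Finally, the linear condition is given an explicit test in terms of $K$, $\lambda$ and $N(\cdot)$. In dimension at least two, no test using only this information and the impulse times can be better.

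\section{Preliminaries}

\subsection{Single impulsive system}

An impulsive system is given by
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), & t&\notin\sigma,\label{eq:flow}\\
x(t)&=g(t,x(t^-),u(t)), & t&\in\sigma,\label{eq:jump}
\end{align}
\end{subequations}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. The sequence $\sigma$ belongs to the set $\Gamma$ of strictly increasing sequences of positive times that are finite or tend to infinity. Inputs are locally bounded and Lebesgue measurable. A solution $x:[t_0,T_x)\to\R^n$ is right-continuous, has left limits, and is locally absolutely continuous between impulses. It satisfies (\ref{eq:flow}) almost everywhere and (\ref{eq:jump}) on $\sigma\cap(t_0,T_x)$. Uniqueness is not assumed.

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. The classes $\K$ and $\Ki$ are the usual ones. A function $\beta$ is of class $\KL$ if $\beta(\cdot,t)\in\K$ for all $t$ and $\beta(r,\cdot)$ decreases to zero for all $r$.

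\subsection{Families of systems and basic assumptions}

A family consists of systems (\ref{eq:sys}) with maps $f_\nu,g_\nu$ and impulse times $\sigma_\nu$, where $\nu$ ranges over a nonempty set $\Lambda$.

\begin{defin}\label{def:data}
\emph{Linearization data} consist of:
\begin{enumerate}[i)]
\item a \emph{linear part}, i.e. for each $\nu\in\Lambda$ a sequence $\sigma_\nu\in\Gamma$, a locally bounded measurable $A_\nu:\R_{\ge0}\to\R^{n\times n}$, and $R_\nu:\sigma_\nu\to\R^{n\times n}$;
\item a \emph{coefficient} $N=\{N^\nu\}$, with each $N^\nu:\R_{\ge0}\to\R_{\ge0}$ locally bounded and measurable;
\item $\eta\in\K$ and continuous nondecreasing $\omega_c,\omega_d:\R_{\ge0}\to\R_{\ge0}$, positive on $(0,\infty)$.
\end{enumerate}
A family with these impulse times is \emph{admissible} if
\begin{subequations}\label{eq:adm}
\begin{align}
f_\nu(t,\xi,\mu)&=A_\nu(t)\xi+\varphi_\nu(t,\xi,\mu),\\
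g_\nu(t,\xi,\mu)&=R_\nu(t)\xi+\psi_\nu(t,\xi,\mu),\\
|\varphi_\nu(t,\xi,\mu)|&\le N^\nu(t)|\xi|+\omega_c(|\xi|)\eta(|\mu|),\quad t\notin\sigma_\nu,\\
|\psi_\nu(t,\xi,\mu)|&\le N^\nu(t)|\xi|+\omega_d(|\xi|)\eta(|\mu|),\quad t\in\sigma_\nu,
\end{align}
\end{subequations}
with $\varphi_\nu$ measurable in $t$ and continuous in $(\xi,\mu)$. The data \emph{guarantee} a property if every admissible family has it.
\end{defin}

The global state weak linearization of \cite{MH21} is the case $\omega_c(r)=\omega_d(r)=Mr+c$ (one can always take $c>0$). Solutions of admissible families exist locally and can be continued as long as they remain bounded. Write $\omega:=\max\{\omega_c,\omega_d\}$ and
\[
M_c:=\limsup_{r\to\infty}\frac{\omega_c(r)}r,\qquad M_d:=\limsup_{r\to\infty}\frac{\omega_d(r)}r,
\]
and let $\bar M:=\max\{M_c,M_d\}$. If $\bar M<\infty$ and $U>0$, then $N_U$ denotes the coefficient equal to $N^\nu(t)+M_c\eta(U)$ for $t\notin\sigma_\nu$ and to $N^\nu(t)+M_d\eta(U)$ for $t\in\sigma_\nu$.

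The next notion is used only in some converse statements.

\begin{defin}\label{def:reg}
The linear part is \emph{regular} if there exist one index $\nu$ and $b\ge1$ such that $\sigma_\nu=\{\tau_k\}_{k\ge1}$ is infinite and, for all $k$, $t$ and $\xi$,
\[
\tfrac1b\le\tau_{k+1}-\tau_k\le b,\quad \|A_\nu(t)\|\le b,\quad |R_\nu(\tau_k)\xi|\ge\tfrac1b|\xi|.
\]
\end{defin}

\subsection{Stability}

Let $n_{(s,t]}$ be the number of impulse times in $(s,t]$, and put
\[
\ell(s,t):=t-s+\varsigma\, n_{(s,t]},
\]
where $\varsigma=1$ in the \emph{strong} case and $\varsigma=0$ in the \emph{weak} case. The dependence of $n_{(s,t]}$ and $\ell$ on $\nu$ is not displayed. Define $\|u\|_\infty:=\sup_t|u(t)|$ and, for $\rho\in\K$,
\[
\|u\|_{\sigma,\rho}:=\int_0^\infty\rho(|u(s)|)ds+\sum_{s\in\sigma}\rho(|u(s)|).
\]

\begin{defin}
Consider the estimate
\begin{equation}\label{eq:est}
|x(t)|\le\beta(|x(t_0)|,\ell(t_0,t))+\gamma(\|u\|)\quad\forall t\ge t_0,
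\end{equation}
required for all maximal solutions of all systems in a family, with common $\beta\in\KL$ and $\gamma\in\K$. The family is
\begin{enumerate}[a)]
\item 0-GUAS if (\ref{eq:est}) holds for $u=0$, and 0-GUES if moreover $\beta(r,s)=Cre^{-as}$ with $C,a>0$;
\item ISS if it holds with $\|u\|=\|u\|_\infty<\infty$;
\item ISS under small inputs (ISS s.i.) with threshold $U>0$ if it holds with $\|u\|=\|u\|_\infty\le U$;
\item iISS with gain $\rho$ if it holds with $\|u\|=\|u\|_{\sigma_\nu,\rho}<\infty$, and iISS if this is true for some $\rho\in\K$.
\end{enumerate}
The prefixes S- and W- indicate the strong and the weak case.
\end{defin}

\subsection{The transition matrix}

A \emph{selection} of $N$ is a collection $B=\{B_\nu\}$ of measurable matrix functions with $\|B_\nu(t)\|\le N^\nu(t)$ for all $\nu$ and $t$. It defines the admissible linear family
\begin{subequations}\label{eq:lin}
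\begin{align}
\dot x(t)&=[A_\nu(t)+B_\nu(t)]x(t), & t&\notin\sigma_\nu,\\
x(t)&=[R_\nu(t)+B_\nu(t)]x(t^-), & t&\in\sigma_\nu.
\end{align}
\end{subequations}
Its transition matrix is $\Phi^\nu_B(t,s)$, $s\le t$, and $\Phi^\nu:=\Phi^\nu_0$. If a term $w(t)$ is added to both right-hand sides, the solutions are
\begin{align}
x(t)={}&\Phi_B^\nu(t,t_0)x(t_0)+\int_{t_0}^t\Phi_B^\nu(t,s)w(s)ds\notag\\
&+\sum_{s\in\sigma_\nu\cap(t_0,t]}\Phi_B^\nu(t,s)w(s).\label{eq:voc}
\end{align}

\begin{defin}
The coefficient $N$ is \emph{strongly} (\emph{weakly}) \emph{tolerated} if, for each selection $B$, the family (\ref{eq:lin}) is S-0-GUAS (W-0-GUAS). The bound is allowed to depend on $B$.
\end{defin}

The function $\ell$ is additive over adjacent intervals, and $\ell(s,\cdot)$ is right-continuous with jumps of size at most one. Hence, for $T>0$, the first $t$ with $\ell(s,t)\ge T$ has $\ell(s,t)\le T+1$. Such an interval $(s,t]$ will be called a \emph{$T$-window}. Suppose that the transition matrices of a linear family have norm at most $H$ for all $s\le t$, and at most $1/2$ when $\ell(s,t)\ge T$. Splitting $(s,t]$ into $T$-windows and a remainder gives
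\begin{equation}\label{eq:win}
\|\Phi_B^\nu(t,s)\|\le 2H\,2^{-\ell(s,t)/(T+1)}.
\end{equation}
In particular, a 0-GUAS linear family is 0-GUES.

\section{Main Results}

Section~\ref{sec:strong} contains the main theorem. Section~\ref{sec:test} gives the explicit test for tolerance and the optimal constants, which show that the theorem contains \cite[Theorem~3.1]{MH21}. Section~\ref{sec:weak} deals with weak stability.

\subsection{Global Strong (i)ISS}\label{sec:strong}

The growth condition that decides iISS is the Osgood condition
\begin{equation}\label{eq:O}
\int_1^\infty\frac{dr}{\omega_c(r)}=\infty.
\end{equation}
Gains will be written as $\rho=\chi\circ\eta$ with $\chi\in\K$, which is no restriction if $\eta\in\Ki$. Call $\chi$ \emph{doubling} if $\limsup_{v\to0^+}\chi(2v)/\chi(v)<\infty$; concave functions and powers are examples. Define $\chi_*(0):=0$ and
\[
\chi_*(v):=v\inf_{y\ge v}\frac{\chi(y)}y\le\chi(v),\qquad v>0.
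\]
The infimum is continuous and nondecreasing in $v$. Thus $\chi_*\in\Ki$ if $\liminf_{y\to\infty}\chi(y)/y>0$, and $\chi_*\equiv0$ otherwise. For $\kappa>0$ let
\[
J_\kappa(r,r'):=\min\left\{\chi_*\!\left(\frac{\kappa r'}{\omega_c(r)}\right),\ \chi\!\left(\frac{\kappa r'}{\omega_d(r)}\right)\right\}.
\]
The two entries measure the input energy needed to raise the state from size $r$ to size $r'$ by flowing and by jumping. An \emph{escape sequence} is a sequence with $r_1\ge1$ and $r_{k+1}\ge2r_k$. The condition on the gain is
\begin{equation}\label{eq:G}
\sum_{k=1}^\infty J_1(r_k,r_{k+1})=\infty\quad\text{for every escape sequence.}
\end{equation}

\begin{teo}\label{thm:main}
Let linearization data be given.
\begin{enumerate}[a)]
\item They guarantee S-0-GUES if and only if $N$ is strongly tolerated. They guarantee S-iISS if and only if $N$ is strongly tolerated and (\ref{eq:O}) holds.
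\end{enumerate}
Suppose in the remaining items that $N$ is strongly tolerated.
\begin{enumerate}[a)]\setcounter{enumi}{1}
\item If $\chi\in\K$ is doubling and satisfies (\ref{eq:G}), then S-iISS with gain $\chi\circ\eta$ is guaranteed.
\item If $\bar M<\infty$, then S-ISS s.i. is guaranteed with some threshold, and with every threshold $U$ for which $N_U$ is strongly tolerated. If also $\omega_c(r)\ge M_cr$ and $\omega_d(r)\ge M_dr$ for all $r$, as happens for affine functions, then no other threshold is guaranteed.
\item If $\bar M=0$, then S-ISS is guaranteed.
\item Let the linear part be regular and $\eta\in\Ki$. Then (\ref{eq:G}) (for doubling $\chi$), $\bar M<\infty$ and $\bar M=0$ are necessary for guaranteeing, respectively, S-iISS with gain $\chi\circ\eta$, S-ISS s.i. and S-ISS.
\end{enumerate}
In c) and d), $\beta$ can be taken exponential. In c), and in d) when $\omega$ is bounded, $\gamma$ can be taken proportional to $\eta$.
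\end{teo}

The theorem separates the two parts of the perturbation bound. The coefficient $N$ enters only through a linear problem, and the growth conditions in a), b) and d) do not involve the linear part. Item a) places no condition on $\omega_d$ or on the impulse times. The function $\omega_d$ affects only which gains can be used.

Four lemmas are needed. They hold in the strong and in the weak case, and are proved in Section~\ref{sec:lemmas}.

\begin{lema}\label{lem:unif}
If $N$ is tolerated, there exist $C\ge1$ and $a\in(0,1]$ such that, for all selections $B$, all $\nu$ and all $s\le t$,
\begin{equation}\label{eq:unif}
\|\Phi_B^\nu(t,s)\|\le Ce^{-a\ell(s,t)}.
\end{equation}
\end{lema}

\begin{lema}\label{lem:major}
Assume (\ref{eq:unif}). Let $x$ be a solution of system $\nu$ of an admissible family, and let $v:=\eta(|u|)$. There is a function $z\ge|x|$, with the regularity of a solution, such that $z(t_0)=C|x(t_0)|$ and
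\begin{subequations}\label{eq:z}
\begin{align}
\dot z(t)&\le-az(t)+C\omega_c(z(t))v(t), &&\text{a.e. }t,\\
z(t)&\le e^{-a\varsigma}z(t^-)+C\omega_d(z(t^-))v(t), &&t\in\sigma_\nu,\ t>t_0.
\end{align}
\end{subequations}
\end{lema}

\begin{lema}\label{lem:series}
i) If $\chi$ is doubling, the convergence of $\sum_kJ_\kappa(r_k,r_{k+1})$ along an escape sequence does not depend on $\kappa>0$.

ii) If (\ref{eq:O}) holds, then some concave $\chi\in\Ki$ satisfies (\ref{eq:G}).
\end{lema}

\begin{lema}\label{lem:scalar}
Let $C\ge1$ and $a\in(0,1]$. Let $\chi\in\K$ be doubling and satisfy (\ref{eq:G}), and let it be concave in the weak case. There exist $\beta\in\KL$ and $\gamma\in\K$ such that, for every $\sigma_\nu\in\Gamma$ and locally bounded measurable $v\ge0$, every $z\ge0$ that has the regularity of a solution and obeys (\ref{eq:z}) satisfies
\[
z(t)\le\beta(z(t_0),\ell(t_0,t))+\gamma(E(t_0,t))
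\]
on its domain, where
\[
E(s,t):=\int_s^t\chi(v(\tau))d\tau+\sum_{\tau\in\sigma_\nu\cap(s,t]}\chi(v(\tau)).
\]
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency in a) and b).} Take $C,a$ from Lemma~\ref{lem:unif} and $z$ from Lemma~\ref{lem:major}. For $u=0$, (\ref{eq:z}) gives $|x(t)|\le Ce^{-a\ell(t_0,t)}|x(t_0)|$. Under the assumptions of b), Lemma~\ref{lem:scalar} gives
\[
|x(t)|\le\beta(C|x(t_0)|,\ell(t_0,t))+\gamma(\|u\|_{\sigma_\nu,\chi\circ\eta}).
\]
These bounds exclude finite escape, so they hold for all $t\ge t_0$. Under (\ref{eq:O}), Lemma~\ref{lem:series} supplies a $\chi$ to which b) applies.

\emph{Necessity in a).} The families (\ref{eq:lin}) are admissible, and both properties imply S-0-GUAS. Hence $N$ must be strongly tolerated. Suppose that (\ref{eq:O}) fails. Then $r/\omega_c(r)\le2\int_{r/2}^rdy/\omega_c(y)\to0$ as $r\to\infty$. Take $\psi_\nu=0$ and
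\begin{equation}\label{eq:radial}
\varphi_\nu(t,\xi,\mu)=\omega_c(|\xi|)\eta(|\mu|)\frac{\xi}{\max\{1,|\xi|\}}.
\end{equation}
Fix $\nu$ and a compact interval $[t_0,t_0+\delta]$, $\delta>0$, without impulses. Let $|u|=1$ there and $u=0$ elsewhere. As $A_\nu$ is bounded on this interval, $\frac d{dt}|x|\ge\frac12\eta(1)\omega_c(|x|)$ whenever $|x|$ is large. A solution with $|x(t_0)|=r$ large therefore escapes within time $\frac2{\eta(1)}\int_r^\infty dy/\omega_c(y)<\delta$. This rules out iISS with any gain.

\emph{Sufficiency in c) and d).} Let $\varepsilon:=(e^{-a/2}-e^{-a})/C\le a/(2C)$ and
\[
h(y):=\sup_{r\ge0}\,[\,\omega(r)y-\varepsilon r\,],\qquad y\ge0.
\]
This function is convex and nondecreasing, $h(0)=0$, and $h(y)<\infty$ if $\bar My<\varepsilon$. Put $\bar h:=h(\eta(\|u\|_\infty))$. By (\ref{eq:z}), $\dot z\le-\frac a2z+C\bar h$ along flows and $z(t)\le e^{-a/2}z(t^-)+C\bar h$ at jumps. Consequently,
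\begin{equation}\label{eq:iss}
|x(t)|\le Ce^{-a\ell(t_0,t)/2}|x(t_0)|+C\Big(\frac2a+\frac1{1-e^{-a/2}}\Big)\bar h.
\end{equation}
If $\bar M=0$, then $h$ is finite and continuous, and d) follows. If $\omega$ is bounded, then $h(y)\le y\sup\omega$. If $\bar M<\infty$, choose $U$ with $\bar M\eta(U)<\varepsilon$. Convexity gives $h(y)\le y\,h(\eta(U))/\eta(U)$ for $y\le\eta(U)$, so (\ref{eq:iss}) proves S-ISS s.i. with $\gamma$ proportional to $\eta$.

Now let $N_U$ be strongly tolerated. For $|\mu|\le U$, the bounds in (\ref{eq:adm}) hold with $N_U$ in place of $N$ and with both growth functions replaced by
\[
\tilde\omega(r):=1+\max_{0\le y\le r}\max\{\omega_c(y)-M_cy,\ \omega_d(y)-M_dy\}=o(r).
\]
The proof of Lemma~\ref{lem:major} uses these bounds only along the solution. Thus the preceding argument, with the new data and a finite function $h$, applies to all inputs with $\|u\|_\infty\le U$.

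\emph{Necessity of the threshold in c).} Suppose that the threshold $U$ is guaranteed, and let $B$ be a selection of $N_U$. Define
\[
\varphi_\nu(t,\xi,\mu):=\frac{N^\nu(t)+M_c\eta(|\mu|)}{N^\nu(t)+M_c\eta(U)}\,B_\nu(t)\xi,
\]
with $0/0:=0$, and define $\psi_\nu$ likewise with $M_d$. This family is admissible because $\omega_c(r)\ge M_cr$ and $\omega_d(r)\ge M_dr$. For $|u|\equiv U$ it coincides with (\ref{eq:lin}). Applying (\ref{eq:est}) to initial states of norm $r:=4\gamma(U)$ yields
\[
\|\Phi_B^\nu(t,s)\|\le\beta(r,\ell(s,t))/r+1/4.
\]
By (\ref{eq:win}), the family (\ref{eq:lin}) is S-0-GUES. So $N_U$ is strongly tolerated.

e) Take $\nu$ and $b$ from Definition~\ref{def:reg}. For this index use (\ref{eq:radial}) and
\[
\psi_\nu(t,\xi,\mu)=\omega_d(|\xi|)\eta(|\mu|)\frac{R_\nu(t)\xi}{\max\{1/b,|R_\nu(t)\xi|\}},
\]
and leave the other systems unperturbed. In each case below, the property to be contradicted ensures that the solution exists for all times. Let $q:=e^{b^2}$, $v:=\eta(|u|)$ and $r\ge1$, and suppose that $|x(\tau_k)|\ge qr$. Since $\frac d{dt}|x|\ge-b|x|$, we have $|x|\ge r$ on $[\tau_k,\tau_{k+1})$. On this interval, therefore, $\frac d{dt}|x|\ge-b|x|+\omega_c(r)v$. At the next jump, $\psi_\nu$ points along $R_\nu x(\tau_{k+1}^-)$, so
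\begin{equation}\label{eq:step}
|x(\tau_{k+1})|\ge\frac{\omega_c(r)}{bq}\int_{\tau_k}^{\tau_{k+1}}v(s)ds+\omega_d(r)v(\tau_{k+1}).
\end{equation}
Set $\kappa:=b^2q^2$.

Let $|u|\equiv U$. If $\omega(r)\eta(U)\ge\kappa r$, then (\ref{eq:step}) shows that a solution with $|x(\tau_1)|=qr$ has $|x(\tau_k)|\ge qr$ for all $k$. Arbitrarily large such $r$ exist for every $U$ if $\bar M=\infty$, and for all large $U$ if $\bar M>0$. This contradicts the bound $\limsup_{t\to\infty}|x(t)|\le\gamma(U)$ that follows from S-ISS s.i. or S-ISS, respectively.

Finally, suppose that (\ref{eq:G}) fails. By Lemma~\ref{lem:series}, some escape sequence has $\sum_kJ_\kappa(r_k,r_{k+1})<\infty$. Define $v$ on $(\tau_k,\tau_{k+1}]$ as follows, with $v=0$ where no value is specified.
\begin{itemize}
\item If the second entry attains the minimum in $J_\kappa(r_k,r_{k+1})$, set $v(\tau_{k+1}):=\kappa r_{k+1}/\omega_d(r_k)$.
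\item Otherwise put $w_k:=\kappa r_{k+1}/\omega_c(r_k)$ and choose $y_k\ge w_k$ with $w_k\chi(y_k)/y_k\le\chi_*(w_k)+2^{-k}$. Set $v:=y_k$ on the open interval that starts at $\tau_k$ and has length $w_k/(by_k)\le1/b$.
\end{itemize}
Since $\eta\in\Ki$, there is an input with $\eta(|u|)=v$. It satisfies
\[
\|u\|_{\sigma_\nu,\chi\circ\eta}\le\sum_k\big(J_\kappa(r_k,r_{k+1})+2^{-k}\big)<\infty.
\]
Starting from $|x(\tau_1)|=qr_1$, (\ref{eq:step}) gives $|x(\tau_k)|\ge qr_k$ for all $k$. The solution is unbounded, which contradicts iISS with gain $\chi\circ\eta$.
\end{IEEEproof}

Condition (\ref{eq:G}) can be evaluated in the cases of main interest.

\begin{cor}\label{cor:gains}
\begin{enumerate}[a)]
\item For $\chi(v)=v$, i.e. for the gain $\eta$ obtained in \cite{MH21}, (\ref{eq:G}) holds if and only if $\int_1^\infty dr/\omega(r)=\infty$.
\item If $\bar M<\infty$, then (\ref{eq:G}) holds if and only if $\chi_*\not\equiv0$.
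\item If $M_c<\infty$ and $\omega_d(r)=r^p$ for $r\ge1$, with $p>1$, then (\ref{eq:G}) holds if and only if $\chi_*\not\equiv0$ and
\begin{equation}\label{eq:loglog}
\int_0^{1/2}\frac{\chi(v)}{v\ln(1/v)}\,dv=\infty.
\end{equation}
\end{enumerate}
\end{cor}
\begin{IEEEproof}
a) Here $J_1(r,r')=r'/\omega(r)\ge\int_r^{r'}dy/\omega(y)$. Conversely, $J_1(2^k,2^{k+1})\le4\int_{2^{k-1}}^{2^k}dy/\omega(y)$.

b) If $\chi_*\equiv0$, all terms vanish. Otherwise they are bounded away from zero, because $\omega(r)/r$ is bounded for $r\ge1$.

c) Assume $\chi_*\not\equiv0$. Substituting $v=\exp(-e^y)$ and using monotonicity, (\ref{eq:loglog}) is equivalent to $\sum_k\chi(\exp(-\alpha q^k))=\infty$, for any fixed $\alpha>0$ and $q>1$. If (\ref{eq:loglog}) fails, then $r_k=\exp(\alpha q^k)$, with $1<q<p$ and $\alpha$ large, violates (\ref{eq:G}). Conversely, let the series in (\ref{eq:G}) converge for some escape sequence. The first entries of $J_1$ are bounded away from zero, so eventually the terms equal $\chi(r_{k+1}/r_k^p)$ and $r_{k+1}\le r_k^p$. Hence $r_k\le\exp(\alpha p^k)$ for some $\alpha$. The terms are then eventually at least $\chi(\exp(-\alpha p^{k+1}))$, and (\ref{eq:loglog}) fails.
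\end{IEEEproof}

\begin{example}
Consider
\begin{align*}
\dot x&=-x+x\ln(e+|x|)\,u, & t&\notin\sigma,\\
x(t)&=\tfrac12x(t^-)+x(t^-)^3u(t), & t&\in\sigma.
\end{align*}
Neither map admits an affine bound. The coefficient $N=0$ is strongly tolerated, and $\omega_c(r)=r\ln(e+r)$ satisfies (\ref{eq:O}). The system is therefore S-iISS, uniformly over all $\sigma\in\Gamma$. With periodic impulses it is not ISS s.i., since every constant $u>0$ makes large positive solutions diverge. \mer
\end{example}

\subsection{An Explicit Test and Optimal Constants}\label{sec:test}

Let $K\ge1$ and $\lambda_c,\lambda_d\in\R$. Consider linear parts that satisfy
\begin{equation}\label{eq:Kl}
\|\Phi^\nu(t,s)\|\le Ke^{-\lambda_c(t-s)-\lambda_dn_{(s,t]}}\quad\forall\nu,\ s\le t,
\end{equation}
and define
\[
\Pi^\nu(t,s):=e^{\int_s^t(KN^\nu(\tau)-\lambda_c)d\tau}\prod_{\tau\in\sigma_\nu\cap(s,t]}\big(e^{-\lambda_d}+KN^\nu(\tau)\big).
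\]
The upper bound in the next theorem is a Gronwall estimate of a classical kind \cite{SP}. The new part is the lower bound: for any coefficient and impulse times, the estimate is attained up to a fixed factor on all intervals at once.

\begin{teo}\label{thm:test}
Fix $\{\sigma_\nu\}$, $N$, $K$, $\lambda_c$ and $\lambda_d$.
\begin{enumerate}[a)]
\item Under (\ref{eq:Kl}), every selection has $\|\Phi_B^\nu(t,s)\|\le K\Pi^\nu(t,s)$.
\item If $n\ge2$, there exist a linear part with these impulse times that satisfies (\ref{eq:Kl}), and a selection, such that $\|\Phi_B^\nu(t,s)\|\ge\Pi^\nu(t,s)/(2K)$ for all $\nu$ and $s\le t$.
\end{enumerate}
Hence, in either case $\varsigma\in\{0,1\}$, $N$ is tolerated by all linear parts with these impulse times that obey (\ref{eq:Kl}) if, and for $n\ge2$ only if, there exist $C,a>0$ with
\begin{equation}\label{eq:P}
\Pi^\nu(t,s)\le Ce^{-a\ell(s,t)}\quad\forall\nu,\ s\le t.
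\end{equation}
\end{teo}
\begin{IEEEproof}
a) Let $x$ solve (\ref{eq:lin}) from time $s$. Define $z$ by $z(s)=K|x(s)|$, $\dot z=-\lambda_cz+KN^\nu|x|$, and $z(t)=e^{-\lambda_d}z(t^-)+KN^\nu(t)|x(t^-)|$ at jumps. Formula (\ref{eq:voc}) for the unperturbed linear part and (\ref{eq:Kl}) give $|x|\le z$. Substituting this in the equations for $z$ yields $z(t)\le\Pi^\nu(t,s)z(s)$.

b) Fix $\nu$ and omit it. Let $e_1,e_2$ be the first two unit vectors, $p:=e_1+\sqrt{K^2-1}\,e_2$ and $G:=e_1p^\top$. Then $G^2=G$ and $\|G\|=|p|=K$. For a function $L>0$ chosen below, take
\[
A(t):=-\lambda_cI-L(t)(I-G),\qquad R:=e^{-\lambda_d}I,
\]
and $B(t):=N(t)pe_1^\top/K$. With $\delta:=\exp(-\int_s^tL)\in(0,1]$,
\[
\Phi(t,s)=e^{-\lambda_c(t-s)-\lambda_dn_{(s,t]}}\big[(1-\delta)G+\delta I\big].
\]
So (\ref{eq:Kl}) holds, and $\|B(t)\|=N(t)$.

Let $x$ solve (\ref{eq:lin}) with $x(s)=e_1$. Put $y:=p^\top x$, $y_1:=e_1^\top x$ and $y_2:=y-y_1$. Along flows,
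\begin{align*}
\dot y_1&=(N/K-\lambda_c)y_1+Ly_2,\\
\dot y_2&=N(K-1/K)y_1-(\lambda_c+L)y_2.
\end{align*}
At a jump, $y_1$ becomes $(e^{-\lambda_d}+N/K)y_1$ and $y_2$ becomes $e^{-\lambda_d}y_2+N(K-1/K)y_1$. All couplings are nonnegative, $y_1(s)=1$ and $y_2(s)=0$. Thus $y_1>0$, $y_2\ge0$ and $w:=y_2/y\in[0,1)$. It follows that
\[
\dot y=[KN(1-w)-\lambda_c]\,y,\qquad \dot w\le-Lw+KN,
\]
and that, at an impulse time $\tau$,
\[
y(\tau)\ge[e^{-\lambda_d}+KN(\tau)]\,[1-w(\tau^-)]\,y(\tau^-).
\]
Using $e^{-r}\ge1-r$ and $\prod(1-r_i)\ge1-\sum r_i$ for $r_i\in[0,1]$, we obtain
\begin{equation}\label{eq:loss}
\frac{y(t)}{\Pi(t,s)}\ge1-\int_s^tKNw\,d\tau-\sum_{\tau\in\sigma\cap(s,t]}w(\tau^-).
\end{equation}

Enumerate $\sigma\cup\{0,1,2,\dots\}$ as $0=s_0<s_1<\cdots$, and let $H_j$ be the supremum of $KN$ on $[s_j,s_{j+1})$. On this interval set $L:=L_j$, with $L_j$ so large that
\[
\frac{H_j(1+H_j)}{L_j}+e^{-L_j(s_{j+1}-s_j)}+\frac{H_j}{L_j}\le2^{-j-2}.
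\]
This choice does not depend on $s$, and $L$ is locally bounded. Since $w\le1$ and $w(s)=0$, every $\tau\ge s$ in $[s_j,s_{j+1})$ has $w(\tau)\le e^{-L_j(\tau-s_j)}+H_j/L_j$. This interval and its right endpoint therefore contribute at most $2^{-j-2}$ to the terms subtracted in (\ref{eq:loss}). Hence $K|x(t)|\ge y(t)\ge\Pi(t,s)/2$.

The last assertion follows from a), b) and (\ref{eq:win}).
\end{IEEEproof}

\begin{cor}\label{cor:const}
Assume (\ref{eq:Kl}) with $\lambda_c=\lambda_d=\lambda>0$. Let $N^\nu\le\bar N+\theta^\nu$, where $\bar N\ge0$, $\theta^\nu\ge0$ and
\[
\Theta:=\sup_\nu\Big(\int_0^\infty\theta^\nu(s)ds+\sum_{s\in\sigma_\nu}\theta^\nu(s)\Big)<\infty.
\]
Then $N$ is strongly tolerated provided that
\begin{equation}\label{eq:Nbar}
K\bar N<1-e^{-\lambda}.
\end{equation}
For $\omega_c(r)=\omega_d(r)=Mr+c$, S-ISS s.i. is guaranteed with every threshold $U$ such that
\begin{equation}\label{eq:Ubar}
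K\big(\bar N+M\eta(U)\big)<1-e^{-\lambda}.
\end{equation}
If $n\ge2$ and either inequality is violated, the corresponding conclusion fails for some data satisfying the other assumptions.
\end{cor}
\begin{IEEEproof}
Since $e^{-\lambda}+K\bar N+K\theta\le(e^{-\lambda}+K\bar N)\exp(Ke^\lambda\theta)$,
\[
\Pi^\nu(t,s)\le e^{Ke^\lambda\Theta}\,e^{-(\lambda-K\bar N)(t-s)}\,(e^{-\lambda}+K\bar N)^{n_{(s,t]}}.
\]
As $1-e^{-\lambda}<\lambda$, (\ref{eq:Nbar}) implies (\ref{eq:P}) with $\varsigma=1$. If (\ref{eq:Nbar}) fails, take $N\equiv\bar N$ and one infinite impulse sequence whose gaps tend to zero. Then $\Pi(s+1,s)\ge e^{-\lambda}$ while $n_{(s,s+1]}\to\infty$, so (\ref{eq:P}) fails and Theorem~\ref{thm:test} applies. For (\ref{eq:Ubar}), apply both statements to $N_U$ and use Theorem~\ref{thm:main}c).
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:main} and Corollary~\ref{cor:const} give all the conclusions of \cite[Theorem~3.1]{MH21}. That result has $\lambda e^{-\lambda}$ on the right of (\ref{eq:Nbar}) and (\ref{eq:Ubar}). The optimal constant is larger by the factor $(e^\lambda-1)/\lambda$, which is unbounded in $\lambda$. \mer
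\end{rem}

\subsection{Weak iISS}\label{sec:weak}

The weak result \cite[Corollary~3.4]{MH21} assumes an average dwell time. For iISS, an exact statement is available without it.

\begin{teo}\label{thm:weak}
Linearization data guarantee W-0-GUES if and only if $N$ is weakly tolerated. They guarantee W-iISS if and only if $N$ is weakly tolerated and (\ref{eq:O}) holds. If $N$ is weakly tolerated, every concave $\chi\in\K$ satisfying (\ref{eq:G}) gives a guaranteed W-iISS gain $\chi\circ\eta$.
\end{teo}
\begin{IEEEproof}
Lemmas~\ref{lem:unif}--\ref{lem:scalar} hold for $\varsigma=0$, and the function supplied by Lemma~\ref{lem:series} is concave. The proofs of items a) and b) of Theorem~\ref{thm:main} therefore apply with $\varsigma=0$.
\end{IEEEproof}

\begin{example}
As in \cite[Example~1]{MH21}, take the scalar linear part $\dot x=-x$, $x(t)=x(t^-)$, with $\tau_1=1$ and $\tau_{k+1}=\tau_k+1/k$. It is shown there that every positive constant coefficient at the jumps can destroy stability. Let instead $N(\tau_k)=\delta/k$, with $\delta>0$, and $N=0$ elsewhere; this coefficient is not summable. Here $K=\lambda_c=1$ and $\lambda_d=0$, and the selection $B=N$ has transition matrix $\Pi$. Since $\sum_{\tau_k\in(s,t]}1/k\le t-s+1$, we have $\Pi(t,s)\le e^\delta e^{-(1-\delta)(t-s)}$. For $\delta\ge1$, the products $\prod_{k\le j}(1+\delta/k)e^{-1/k}$ do not tend to zero. Thus W-iISS is guaranteed exactly when $\delta<1$ and (\ref{eq:O}) holds. \mer
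\end{example}

\section{Application to Switched Impulsive Systems}

\subsection{Casting switched systems as families of systems}

Let $\Lambda$ be a set of right-continuous switching signals $\nu$ with values in a finite set of modes and finitely many switches on bounded intervals. Let $\sigma_\nu$ be the switching times. Suppose that the flow map of mode $i$ is $\mathbf A_i(t)\xi+\hat\varphi_i(t,\xi,\mu)$ and that the reset from mode $i$ to mode $j$ is $\mathbf R_{i,j}(t)\xi+\hat\psi_{i,j}(t,\xi,\mu)$. Assume the regularity in Definition~\ref{def:data} and
\begin{align*}
|\hat\varphi_i(t,\xi,\mu)|&\le\bar N|\xi|+\omega_c(|\xi|)\eta(|\mu|),\\
|\hat\psi_{i,j}(t,\xi,\mu)|&\le\bar N|\xi|+\omega_d(|\xi|)\eta(|\mu|).
\end{align*}
Following \cite{MH21}, each signal defines one member of a family. This family is admissible for $A_\nu(t)=\mathbf A_{\nu(t)}(t)$, $R_\nu(t)=\mathbf R_{\nu(t^-),\nu(t)}(t)$ and $N^\nu\equiv\bar N$.

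\subsection{Stability conditions}

\begin{cor}\label{cor:sw}
Let $\lambda>0$ and suppose that one of the following holds.
\begin{enumerate}[i)]
\item Estimate (\ref{eq:Kl}) holds with $\lambda_c=\lambda_d=\lambda$, and $K\bar N<1-e^{-\lambda}$.
\item Estimate (\ref{eq:Kl}) holds with $\lambda_c=\lambda$ and $\lambda_d=0$, all signals satisfy $n_{(s,t]}\le N_0+(t-s)/\tau_D$ for some fixed $N_0\ge1$ and $\tau_D>0$, and
\begin{equation}\label{eq:adt}
K\bar N+\frac{\ln(1+K\bar N)}{\tau_D}<\lambda.
\end{equation}
\end{enumerate}
Then, uniformly over $\Lambda$, the switched system is S-0-GUES. It is S-iISS if (\ref{eq:O}) holds, S-ISS s.i. if $\bar M<\infty$, and S-ISS if $\bar M=0$.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, it suffices to check strong tolerance. Case i) is Corollary~\ref{cor:const}. In case ii), let $a>0$ be the difference between the two sides of (\ref{eq:adt}). Then $\Pi^\nu(t,s)\le(1+K\bar N)^{N_0}e^{-a(t-s)}$. Since $t-s\ge\frac{\tau_D}{1+\tau_D}(t-s+n_{(s,t]}-N_0)$, (\ref{eq:P}) holds with $\varsigma=1$.
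\end{IEEEproof}

In case ii), \cite{MH21} requires $K\bar N<\tilde\lambda e^{-(N_0+1)\tilde\lambda}$, with $\tilde\lambda=\lambda\tau_D/(1+\tau_D)$. This margin vanishes exponentially in $N_0$, whereas (\ref{eq:adt}) does not involve $N_0$ and holds whenever $K\bar N<\tilde\lambda$. For time-varying linear parts with $n\ge2$, (\ref{eq:adt}) is optimal: if it fails, impulses of period $\tau_D$ violate (\ref{eq:P}), and Theorem~\ref{thm:test}b) applies.

\section{Proof of auxiliary lemmas}\label{sec:lemmas}

\subsection*{Proof of Lemma~\ref{lem:unif}:}
The statement is in the spirit of Fenichel's uniformity lemma \cite{Fen}, but no compactness is available here. Call $(\nu,B_\nu,s,t)$ \emph{$j$-bad} if $\|\Phi_B^\nu(t,s)\|>je^{-\ell(s,t)/j}$. A $j$-bad quadruple is also $i$-bad for $1\le i\le j$. If the lemma is false, $j$-bad quadruples exist for every integer $j\ge1$. We construct one selection that has a $j$-bad quadruple for every $j$. The corresponding family is not 0-GUES, hence not 0-GUAS by (\ref{eq:win}), which is a contradiction.

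Suppose first that each $\nu$ occurs in $j$-bad quadruples for only finitely many $j$. Then $j$-bad quadruples can be chosen with distinct indices $\nu_j$. Use their matrices for these indices and zero for the others.

Otherwise, some $\nu$ occurs for every $j$. We claim that, for all $S$ and $j$, it occurs in a $j$-bad quadruple with $s\ge S$. Suppose not. For $0\le s\le t\le S$, the norms $\|\Phi_B^\nu(t,s)\|$ have a bound $H\ge1$ independent of $B$, by local boundedness. Splitting at $S$ gives
\[
\|\Phi_B^\nu(t,s)\|\le Hje^{\ell(0,S)/j}e^{-\ell(s,t)/j}
\]
for all $B$ and $s\le t$, which contradicts the choice of $\nu$. We can thus choose $j$-bad quadruples for this $\nu$ with $s_{j+1}\ge t_j+1$. The matrix $\Phi_B^\nu(t,s)$ depends on $B_\nu$ only through its values on $(s,t]$. Using the $j$-th matrix function on $(s_j,t_j]$, and zero elsewhere, gives the required selection.

\subsection*{Proof of Lemma~\ref{lem:major}:}
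The idea of absorbing part of the perturbation into a matrix that depends on the solution is taken from \cite{MH21}; a rank-one formula suffices. For $t\in(t_0,T_x)$ put $\xi(t):=x(t^-)$. Let $p(t)$ be $\varphi_\nu(t,\xi(t),u(t))$ for $t\notin\sigma_\nu$ and $\psi_\nu(t,\xi(t),u(t))$ for $t\in\sigma_\nu$. Define
\[
B_\nu(t):=\min\Big\{1,\frac{N^\nu(t)|\xi(t)|}{|p(t)|}\Big\}\frac{p(t)\xi(t)^\top}{|\xi(t)|^2}
\]
where $p(t)$ and $\xi(t)$ are nonzero, and $B_\nu(t):=0$ at all other times. This function is measurable and $\|B_\nu\|\le N^\nu$. The remainder $w:=p-B_\nu\xi$ has norm $\max\{|p|-N^\nu|\xi|,0\}$. This is at most $\omega_c(|\xi|)v$ along flows and $\omega_d(|\xi|)v$ at jumps.

Define $z$ by $z(t_0)=C|x(t_0)|$, $\dot z=-az+C|w|$, and $z(t)=e^{-a\varsigma}z(t^-)+C|w(t)|$ at jumps. By (\ref{eq:voc}) and (\ref{eq:unif}), $|x|\le z$. Monotonicity of $\omega_c$ and $\omega_d$ now gives (\ref{eq:z}).

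\subsection*{Proof of Lemma~\ref{lem:series}:}
i) We may assume $\chi_*\in\Ki$, since otherwise $J_\kappa\equiv0$. Let $D\ge1$ satisfy $\chi(2v)\le D\chi(v)$ for small $v$. For such $v$ and $y\in[v,2v]$,
\[
\frac{\chi(y)}y\ge\frac{\chi(2v)}{2Dv}\ge\frac{\chi_*(2v)}{2Dv}.
\]
The outer inequality also holds for $y\ge2v$. Hence $\chi_*(2v)\le2D\chi_*(v)$. If the series converges for $\kappa$, the argument of the entry attaining the minimum tends to zero. So $J_{2\kappa}(r_k,r_{k+1})\le2DJ_\kappa(r_k,r_{k+1})$ for large $k$. Iteration and monotonicity in $\kappa$ finish the proof.

ii) By (\ref{eq:O}), we can choose $b_1=1$ and $b_{j+1}\ge\max\{2b_j,\omega_d(b_j)\}$ with $\int_{b_j}^{b_{j+1}}dr/\omega_c(r)\ge1$. Let
\[
\chi(v):=v+\sum_{j=1}^\infty\frac{\min\{1,b_jv\}}{j(j+1)}.
\]
Then $\chi\in\Ki$ is concave, $\chi(v)\ge\chi_*(v)\ge v$, and $\chi(1/b_j)\ge1/j$.

Suppose that the series converges for some escape sequence. After discarding initial terms, its sum is less than one. Call $k$ a flow step if the first entry attains the minimum in $J_1(r_k,r_{k+1})$, and a jump step otherwise. A flow step contributes at least $r_{k+1}/\omega_c(r_k)\ge\int_{r_k}^{r_{k+1}}dr/\omega_c(r)$. Thus the intervals $[r_k,r_{k+1}]$ of the flow steps cannot cover any $[b_j,b_{j+1}]$.

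For each $j$ with $b_j\ge r_1$ there is therefore a jump step $k=k(j)$ with $r_k\le b_{j+1}$ and $r_{k+1}\ge b_j$. Since $\omega_d(r_k)\le b_{j+2}$, it contributes at least $\chi(1/b_{j+2})\ge1/(j+2)$. Its contribution is less than one, so $r_{k+1}<\omega_d(r_k)\le b_{j+2}$. Hence $r_{k+1}\in[b_j,b_{j+2})$, and each $k$ equals $k(j)$ for at most two values of $j$. The series then diverges, a contradiction.

\subsection*{Proof of Lemma~\ref{lem:scalar}:}
By (\ref{eq:G}), $\chi_*\in\Ki$.

\emph{Step 1: energy bounds.} For $s\le t$ let
\[
I_c:=\int_s^te^{-a\ell(\tau,t)}v(\tau)d\tau,\quad I_d:=\sum_{\tau\in\sigma_\nu\cap(s,t]}e^{-a\ell(\tau,t)}v(\tau).
\]
We claim that
\begin{equation}\label{eq:energy}
\chi_*(aI_c/2)\le E(s,t),\qquad\chi(aI_d/2)\le E(s,t).
\end{equation}
Let $y:=aI_c/2$, which may be assumed positive. The times at which $v<y$ contribute at most $y/a=I_c/2$ to $I_c$. So the integral of $v$ over the remaining times is at least $y/a\ge y$. At those times $\chi(v)\ge v\chi_*(y)/y$, which proves the first inequality.

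In the strong case, $I_d$ is at most $1/(1-e^{-a})\le2/a$ times the largest value of $v$ on $\sigma_\nu\cap(s,t]$. In the weak case, $\chi$ is concave and hence subadditive, so $\chi(I_d)\le\sum_\tau\chi(v(\tau))$. Either way, the second inequality follows.

If $z\le r$ on $[s,t)$, integration of (\ref{eq:z}) gives
\begin{align}
z(t)&\le e^{-a\ell(s,t)}z(s)+C\omega_c(r)I_c+C\omega_d(r)I_d\label{eq:z1}\\
&\le e^{-a\ell(s,t)}z(s)+\omega(r)\alpha(E(s,t)),\label{eq:z2}
\end{align}
where $\alpha:=(4C/a)\chi_*^{-1}\in\Ki$.

\emph{Step 2: boundedness.} Let $P(r)$ be the supremum of $z(t)$ over all cases covered by the lemma in which $z(t_0)\le r$ and $E(t_0,t)\le r$. The function $P$ is nondecreasing and $P(r)\ge r$. We show that it is finite.

Put $t_1:=t_0$, and let $r_1$ be the least power of two that is at least $\max\{1,2r\}$. Given $z(t_k)\le r_k/2$, let $t_{k+1}$ be the first time in $(t_k,t]$ at which $z\ge r_k$, and stop if there is none. Let $r_{k+1}$ be the least power of two that is at least $2z(t_{k+1})$. Then $r_{k+1}\ge2r_k$ and
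\[
z(t_{k+1})-z(t_k)\ge z(t_{k+1})/2\ge r_{k+1}/8.
\]
Apply (\ref{eq:z1}) on $[t_k,t_{k+1}]$ with the bound $r_k$. One of its last two terms must be at least $r_{k+1}/16$. By (\ref{eq:energy}),
\[
E(t_k,t_{k+1})\ge J_\kappa(r_k,r_{k+1}),\qquad\kappa:=a/(32C).
\]

Consider all finite sequences of powers of two that start at $r_1$ and satisfy $r_{k+1}\ge2r_k$ and $\sum_kJ_\kappa(r_k,r_{k+1})\le r$. They form a tree. It is finitely branching because $J_\kappa(r_k,r')\to\infty$ as $r'\to\infty$. It has no infinite branch, by (\ref{eq:G}) and Lemma~\ref{lem:series}. By K\"onig's lemma, the tree is finite. So the construction stops at some $k$, and $z(t)<r_k$ is bounded by the largest entry in the tree. This bound is independent of $z$, $v$, $\sigma_\nu$, $t_0$ and $t$.

\emph{Step 3: decay.} This step uses the pigeonhole argument by which zero-input stability and boundedness are combined into iISS in \cite[Theorem~3.1]{MRH}. Let $Q(r):=\int_r^{r+1}\omega(P(y))dy$. This function is continuous, positive and nondecreasing, and $Q\ge\omega\circ P$. Write $E:=E(t_0,t)$ and $\gamma_0(E):=Q(1+E)\alpha(E)$. By Step 2 with initial time $s\in[t_0,t]$ and by (\ref{eq:z2}),
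\begin{equation}\label{eq:z3}
z(s)\le1+E\ \Longrightarrow\ z(t)\le e^{-a\ell(s,t)}z(s)+\gamma_0(E).
\end{equation}

Set $\gamma(E):=E+\gamma_0(E)$, so that $\gamma\in\Ki$. Let $\beta_0(r,T)$ be the supremum of $\max\{z(t)-\gamma(E),0\}$ over all cases with $z(t_0)\le r$ and $\ell(t_0,t)\ge T$. It is nondecreasing in $r$ and nonincreasing in $T$. By (\ref{eq:z3}), cases with $E>r$ contribute zero, and $\beta_0(r,T)\le r$ for $r\le1$. In particular, $\beta_0(r,T)\le P(r)<\infty$.

Fix $r$ and suppose that $z(t_0)\le r$ and $E\le r$, so that $z\le P(r)$ on $[t_0,t]$. Choose $T_1>0$ and an integer $k_0\ge1$ with
\[
e^{-aT_1}P(r)+Q(r)\alpha(r/k_0)\le1,
\]
and put $T_2:=k_0(T_1+1)$. If $\ell(t_0,t)\ge T\ge T_2$, the first $k_0$ consecutive $T_1$-windows lie in $(t_0,t]$. One of them carries energy at most $r/k_0$. At its right endpoint $s$, (\ref{eq:z2}) gives $z(s)\le1$, and $\ell(t_0,s)\le T_2$. Now (\ref{eq:z3}) shows that $\beta_0(r,T)\le e^{-a(T-T_2)}$. Therefore $\beta_0(r,T)\to0$ as $T\to\infty$. The function
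\[
\beta(r,T):=re^{-T}+\int_1^2\beta_0(yr,T)\,dy
\]
belongs to $\KL$ and dominates $\beta_0$, which completes the proof.

\section{Conclusions}

For the class of all impulsive families with a given linear part and given perturbation bounds, strong and weak iISS were each shown to be equivalent to a linear robustness condition together with the Osgood condition on the flow bound. No restriction on the impulse times or on the growth at jumps is involved. In the strong case, conditions were also given for iISS with a prescribed doubling gain, for ISS under small inputs and for ISS; they are necessary when the linear part is regular and $\eta$ is unbounded. The linear condition has an explicit test, which in dimension at least two yields the optimal perturbation margin and input threshold for given overshoot and decay rate.

\end{document}
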